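# Lower Bounds for Guided Interval Iteration, Nearly Tight on Reversible Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The framework of Brázdil et al. approximates reachability probabilities in Markov decision processes (MDPs) through Bellman updates of an upper and a lower bound, and lets a heuristic choose the updates. We bound what any such heuristic can achieve, instance by instance. We consider MDPs with no end components other than the target and a sink, and start from the trivial bounds 0 and 1. Our main result bounds an explicit quadratic form of the progress made by eight times the number of updates.

For $n$-state Markov chains whose strongly connected components are reversible, this determines the optimal number of updates up to a factor $O(\log(n/\varepsilon))$ and a constant-factor change in the precision $\varepsilon$. For MDPs whose optimal actions are unique and induce such a chain, we determine the optimal coefficient of $\ln(1/\varepsilon)$, as $\varepsilon\to0$, up to a factor of two and an additive $n$. Finally, on irreducible reversible chains with vanishing exit probabilities, updating along sampled paths saves at most a factor of two over synchronous iteration. There, a square-root rule for the update frequencies is within a factor of two of the optimum and can beat both methods by a factor $\Omega(n)$.

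## 1 Introduction

Markov decision processes describe systems whose evolution depends both on choices and on chance. The basic verification task is to find the maximal probability of reaching a target. *Interval iteration* [2, 7] encloses this probability between two bounds and applies Bellman updates until they are $\varepsilon$-close in the initial state.

**Guidance.** Brázdil et al. [3] turn this method into a template. A procedure SamplePairs selects the state-action pairs to update, for example by simulating a path. Every fair selection leads to convergence, and a good one may leave most of the system untouched. The template comes without a bound on the number of updates, and its authors point to the rate of asynchronous iteration as unknown and difficult to analyse.

We ask how few updates the *best* implementation of SamplePairs needs on a given system. The implementation may know the whole model and compute for free. Two obstacles are apparent: it must update the states which are likely to be visited, and it must perform as many updates as a typical path has steps. These bounds can be far from the truth. For a random walk started at the centre of a square grid with $n$ cells and absorbed at the border, both give $\Omega(n)$, while order $n^2$ updates are needed.

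**The Price of a Set of States.** Let $P$ be the transition matrix of a Markov chain on its non-terminal states, and put
$$A(s,t)=\sqrt{P(s,t)P(t,s)},\qquad \Gamma=(I-A)^{-1},\qquad \Gamma(C)=\sum_{s,t\in C}\Gamma(s,t).$$
We show that halving the gap between the bounds on all states of $C$ takes at least $\Gamma(C)/4$ updates. For reversible chains, $\Gamma(s,t)$ is the geometric mean of the expected number of visits to $t$ from $s$ and to $s$ from $t$. In that case $\Gamma(C)$ updates also suffice, up to a logarithm, to bring the gap down to about the probability of leaving $C$. So the cost of verification is governed by the least price $\Gamma(C)$ of a set which the system is unlikely to leave.

**Proof Outline.** Read backwards, a sequence of updates moves a token through the chain. An energy argument limits the speed of this token in a reversible chain without exits. A change of measure transfers the limit to arbitrary absorbing chains. For the converse, each state is updated at a prescribed rate during its own short time window.

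### 1.1 Related Work

Many heuristics choose the order of Bellman updates, among them BRTDP [11], prioritized sweeping [12] and topological value iteration [5]. Haddad and Monmege [7] give chains on which iteration takes exponentially long because absorption is slow. Křetínský and Meggendorfer [10] introduce *cores*, sets of states which are rarely left, to describe how much of a system must be explored. We use their notion and weigh a core by $\Gamma$ instead of by its size.

The closest results come from two other areas. Varga [14] proved that, for a symmetric non-negative Jacobi matrix, no ordering makes Gauss–Seidel iteration asymptotically more than twice as fast as Jacobi iteration. There, every coordinate is updated once per sweep. Our Lemma 3.2 is an analogue for arbitrary sequences with arbitrary repetitions.

The law of our token evolves as the *controlled diffusion* of Florescu, Peres and Rácz [6], which grew out of the maximum overhang problem [13]. They show that moving a constant mass to distance $\ell$ in $\mathbb Z^d$ takes $\Theta(\ell^{d+2})$ moves. They also treat further families, such as combs and trees, and give a general upper bound in terms of volume and exit time. Combining a quadratic energy with the Cauchy–Schwarz inequality, as we do in Lemma 3.1, is an idea from their lower bound. To our knowledge, bounds which nearly match on every reversible chain are new in that setting too.

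Square-root frequencies are classical in broadcast scheduling with independent requests [1]. Methods which guess values [4, 8] or eliminate states go beyond Bellman updates, and our bounds do not apply to them.

### 1.2 Contributions and Structure

Section 2 fixes the setting: no non-terminal end components, and trivial initial bounds. We then show the following.

- Section 3 proves the lower bound for all Markov chains and MDPs in this setting (Theorem 3.4).
- Section 4 matches it on reversible chains, up to a logarithm and a constant factor in $\varepsilon$ (Theorem 4.3). It also bounds the optimal asymptotic rate for MDPs with unique optimal actions inducing such a chain (Theorem 4.6).
- Section 5 compares path sampling, synchronous iteration and the optimum on reversible chains with rare exits (Theorem 5.3).

Section 6 concludes, and Appendix A contains two auxiliary statements.

## 2 Preliminaries

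We write $\mathbf 1$ for the all-ones vector, and $\le$ compares vectors entrywise. For symmetric matrices, $X\preceq Y$ means that $Y-X$ is positive semidefinite. Inversion reverses this order on positive definite matrices. Submatrices are denoted by $X_{CD}$.

### 2.1 Markov Systems

An MDP has a set $S$ of $n$ non-terminal states, an initial state $\hat s\in S$, a target $s_+$ and a sink $s_-$. Each $s\in S$ has finitely many actions, and action $a$ leads to $t$ with probability $\Delta(s,a,t)$. A Markov chain has one action per state. The maximal probability of reaching $s_+$ from $s$ is $V(s)$, and $V(s,a)=\sum_t\Delta(s,a,t)V(t)$. As in [3, Section 3], we exclude further end components.

**Assumption 1.** Under every strategy and from every state, $s_+$ or $s_-$ is reached almost surely.

A memoryless, possibly randomized, strategy $\pi$ induces a substochastic matrix $P=P_\pi$ on $S$ with $P^k\to0$. Its *Green's function* is $G=(I-P)^{-1}$. We define $A$, $\Gamma$ and $\Gamma(C)$ as in the introduction, and write $\Gamma_\pi$ to indicate the strategy. By Lemma A.2, $\Gamma$ is positive definite and has non-negative entries.

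In a Markov chain, an *$\varepsilon$-core* is a set $C\subseteq S$ such that $S\setminus C$ is reached from $\hat s$ with probability at most $\varepsilon$.

**Definition 2.1.** The matrix $P$ is *reversible* if every cycle in $S$ has the same probability as its reversal.

By Kolmogorov's criterion [9], this holds exactly when there are weights $\nu_s>0$ with $\nu_sP(s,t)=\nu_tP(t,s)$ for all $s,t$ in the same strongly connected component (SCC). Transitions between SCCs are unrestricted. The class contains random walks on weighted undirected graphs, birth–death chains and all acyclic chains. It is closed under passing to $P_{CC}$.

### 2.2 Schedules

Initially, $\mathsf{Up}(s,a)=1$ and $\mathsf{Lo}(s,a)=0$ for all $s\in S$. The bounds of a state are the maxima over its actions. Both bounds are fixed to 1 in $s_+$ and to 0 in $s_-$. An *update* of $(s,a)$ performs
$$\mathsf{Up}(s,a)\gets\sum_t\Delta(s,a,t)\,\mathsf{Up}(t),\qquad \mathsf{Lo}(s,a)\gets\sum_t\Delta(s,a,t)\,\mathsf{Lo}(t).$$
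By induction, $\mathsf{Up}$ never increases, $\mathsf{Lo}$ never decreases, $\mathsf{Lo}\le V\le\mathsf{Up}$, and at all times
$$\mathsf{Up}(s,a)\ge\sum_t\Delta(s,a,t)\,\mathsf{Up}(t).\tag{1}$$

A *schedule* is a finite sequence of updates. It has *precision* $\varepsilon$ if it ends with $\mathsf{Up}(\hat s)-\mathsf{Lo}(\hat s)\le\varepsilon$. Let $\mathrm{Opt}(\varepsilon)$ be the least length of such a schedule.

The template of [3] updates a set of pairs simultaneously. By monotonicity, updating them one after another gives bounds which are at least as tight. Hence every terminating run of the template from the trivial bounds performs at least $\mathrm{Opt}(\varepsilon)$ updates, whatever SamplePairs does.

### 2.3 Words and Tokens

For a non-negative matrix $P$ on $S$, let $U_s$ be the identity matrix with row $s$ replaced by row $s$ of $P$. A word $w=w_1\cdots w_K$ over $S$ has the matrix $W=U_{w_K}\cdots U_{w_1}$ and the *residual* $g=W\mathbf 1$. We write $r_s$ for the number of occurrences of $s$ in $w$.

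Consider a token which reads $w$ from right to left. If the current letter is its position, it makes one move according to $P$, and otherwise it waits. Then $W(s,t)$ is the total weight of its trajectories from $s$ to $t$. For substochastic $P$, the residual $g(s)$ is thus the probability that a token started in $s$ is not absorbed.

**Lemma 2.2.** For substochastic $P$, every residual satisfies $0\le Pg\le g\le\mathbf 1$. If $w$ lists the states of the updates in a schedule, then at its end:

1. $\mathsf{Up}-\mathsf{Lo}=g$ on $S$, in a Markov chain;
2. $\mathsf{Up}\ge g$ on $S$, in an MDP, where $P=P_\pi$ for any memoryless $\pi$.

*Proof.* We use induction on the word, starting from $g=\mathbf 1$. If $Pg\le g$ and $g'=U_sg$, then $g'\le g$ and $Pg'\le Pg\le g'$. In a Markov chain, an update in $s$ multiplies the vector of gaps by $U_s$, which gives Item 1.

For Item 2, consider an update in $s$. By (1), every action $a$ of $s$, updated or not, afterwards has an upper bound of at least $\sum_{t\in S}\Delta(s,a,t)g(t)$. Averaging over $\pi$ yields $\mathsf{Up}(s)\ge(Pg)(s)=g'(s)$. ∎

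## 3 Lower Bounds – General Case

This section does not assume that $P$ is reversible. Reversible chains enter only as a tool.

### 3.1 The Speed of a Token

On a directed cycle, a suitable word moves the token with every letter. Under detailed balance this is impossible: on average, a move from $s$ costs about half the mean distance between two occurrences of $s$, or more.

**Lemma 3.1.** Let $Q$ be an irreducible stochastic matrix on a set $D$, and let $\nu$ be a distribution with $\nu_sQ(s,t)=\nu_tQ(t,s)$. Let $w$ be a word with $r_s\ge1$ for all $s\in D$. A token with initial law $\nu$, moving according to $Q$, reads $m$ copies of $w$. Let $u_s$ be its expected number of moves from $s$, and let $L=\sum_su_s$. Then, as $m\to\infty$,
$$u_s=L\nu_s+O(1)\qquad\text{and}\qquad L\sum_{s\in D}\frac{\nu_s}{r_s}\le2m+O(1).$$

*Proof.* Let $\mu$ be the current law of the token and $u$ the current vector of expected move counts, both as rows. Reading $s$ increases $u_s$ by $\mu_s$, and we always have $\mu=\nu-u(I-Q)$.

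The vector $u-L\nu$ has sum zero and is mapped by $I-Q$ to the bounded vector $\nu-\mu$. By irreducibility, this map is injective on vectors of sum zero. This proves the first claim.

Put $v_s=u_s/\nu_s$. Detailed balance gives $\nu_s((I-Q)v)_s=\nu_s-\mu_s$. Consider the energy
$$E=\sum_s\nu_sv_s((I-Q)v)_s=\tfrac12\sum_{s,t}\nu_sQ(s,t)(v_s-v_t)^2\ge0,$$
which initially is zero. Reading $s$ increases $v_s$ by $h=\mu_s/\nu_s$. It therefore changes $E$ by
$$2h(\nu_s-\mu_s)+h^2\nu_s(1-Q(s,s))\le2\mu_s-\mu_s^2/\nu_s.$$
We sum over all letters read. The $mr_s$ values of $\mu_s$ at the occurrences of $s$ add up to $u_s$, so Cauchy–Schwarz gives
$$\sum_s\frac{u_s^2}{m\,r_s\nu_s}\le2L.$$
Insert $u_s^2\ge L^2\nu_s^2-O(L)$ and multiply by $m/L$. ∎

### 3.2 From Speed to Convergence

The next lemma turns fast convergence into a constraint on the letter counts alone. It holds for every order of the letters.

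**Lemma 3.2.** Let $P'$ be a non-negative matrix on a set $C$. Let $A'$ be symmetric and non-negative, with $I-A'$ positive definite and $A'(s,t)^2\le P'(s,t)P'(t,s)$. Let $w$ be a word over $C$ containing every letter, and suppose that its matrix $W'$ with respect to $P'$ satisfies $W'\mathbf 1\le e^{-2\lambda}\mathbf 1$ for some $\lambda>0$. Then
$$A'\preceq\operatorname{diag}(e^{-\lambda/r_s}).$$

*Proof.* Define $A_\kappa(s,t)=e^{\kappa/(2r_s)}A'(s,t)\,e^{\kappa/(2r_t)}$. The claim states that the largest eigenvalue of $A_\lambda$ is at most 1. Assume otherwise. The largest eigenvalue of $A_0$ is below 1, so that of $A_\kappa$ equals 1 for some $\kappa\in(0,\lambda)$.

By the Perron–Frobenius theorem, some irreducible block $D$ of $A_\kappa$ has a positive unit eigenvector $z$ with eigenvalue 1. On $D$, set
$$Q(s,t)=A_\kappa(s,t)\,z_t/z_s,\qquad\nu_s=z_s^2.$$
Then $Q$ is stochastic and irreducible, and $F(s,t)=\nu_sQ(s,t)$ is symmetric. Moreover, $P'(s,t)>0$ whenever $Q(s,t)>0$. The following sums range over these pairs. By symmetry of $F$, the terms $\ln z_s-\ln z_t$ cancel and $\ln P'(s,t)$ may be averaged with $\ln P'(t,s)$. Hence
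$$\sum F(s,t)\ln\frac{P'(s,t)}{Q(s,t)}\ \ge\ \sum F(s,t)\ln\frac{A'(s,t)}{Q(s,t)}\ =\ -\kappa\sum_{s\in D}\frac{\nu_s}{r_s}.\tag{2}$$

Now let the token of Lemma 3.1 read $m$ copies of $w$. Its expected number of moves from $s$ to $t$ is $u_sQ(s,t)=LF(s,t)+O(1)$. We change measure, and then apply Jensen's inequality, (2) and Lemma 3.1:
$$\nu\,(W')^m\mathbf 1\ \ge\ \mathbb E_Q\Big[\prod_{\text{moves }s\to t}\frac{P'(s,t)}{Q(s,t)}\Big]\ \ge\ \exp\Big(-\kappa L\sum_{s\in D}\frac{\nu_s}{r_s}-O(1)\Big)\ \ge\ e^{-2\kappa m-O(1)}.$$
The left side is at most $e^{-2\lambda m}$. For large $m$, this contradicts $\kappa<\lambda$. ∎

A guided algorithm need not converge everywhere. We therefore observe the chain only on the states where it has made progress.

**Lemma 3.3.** Let $P=P_\pi$, let $g$ be the residual of a word $w$, and let $\lambda>0$. If $C=\{s\mid g(s)\le e^{-2\lambda}\}$ is non-empty, then every state of $C$ occurs in $w$, and
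$$\Gamma_{CC}\preceq\operatorname{diag}(1+r_s/\lambda)_{s\in C}.$$

*Proof.* A state which does not occur in $w$ has residual 1, which proves the first claim. Put $\bar C=S\setminus C$ and
$$P'=P_{CC}+P_{C\bar C}(I-P_{\bar C\bar C})^{-1}P_{\bar CC}.$$
Define $A'$ from $A$ by the same formula. By Lemma A.2, these matrices meet the conditions of Lemma 3.2, and $(I-A')^{-1}=\Gamma_{CC}$.

If $Ph\le h$, then $h_{\bar C}\ge(I-P_{\bar C\bar C})^{-1}P_{\bar CC}h_C$, and so $(Ph)_C\ge P'h_C$. By Lemma 2.2, this applies to the residual $h$ of every prefix of $w$. Delete the letters outside $C$ from $w$, and let $W'$ be the matrix of the remaining word with respect to $P'$. Induction on the prefixes gives $W'\mathbf 1\le g_C\le e^{-2\lambda}\mathbf 1$.

Lemma 3.2 and the inequality $1-e^{-x}\ge x/(1+x)$ now yield
$$I-A'\succeq\operatorname{diag}(1-e^{-\lambda/r_s})\succeq\operatorname{diag}\Big(\frac{\lambda}{r_s+\lambda}\Big).$$
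Inverting proves the lemma. ∎

### 3.3 The Main Inequality

**Theorem 3.4.** Consider any schedule of $K$ updates on an MDP satisfying Assumption 1. For every memoryless strategy $\pi$, the resulting vector $y=\mathbf 1-\mathsf{Up}$ on $S$ satisfies
$$y^\top\Gamma_\pi\,y\le8K,\qquad\text{and}\qquad\Gamma_\pi(\{s\mid y(s)\ge\tau\})\le2K/\tau\quad\text{for all }0<\tau<1.$$
In a Markov chain, both statements also hold for $y=\mathbf 1-(\mathsf{Up}-\mathsf{Lo})$.

*Proof.* Since $\Gamma=\Gamma_\pi$ has non-negative entries, Lemma 2.2 reduces both cases to $y=\mathbf 1-g$. Let $C_\tau=\{s\mid y(s)\ge\tau\}$ and $\lambda=\frac12\ln\frac1{1-\tau}\ge\frac{\tau}{2-\tau}$. Evaluating Lemma 3.3 on the all-ones vector gives
$$\Gamma(C_\tau)\le|C_\tau|+K/\lambda\le K(1+1/\lambda)\le2K/\tau.$$
We have $y=\int_0^1\mathbf 1_{C_\tau}\,d\tau$. The triangle inequality for the norm $\|x\|=\sqrt{x^\top\Gamma x}$ thus yields $\|y\|\le\int_0^1\sqrt{2K/\tau}\,d\tau=\sqrt{8K}$. ∎

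The strategy $\pi$ need not be optimal, and the algorithm need never follow it. The theorem can also be applied without computing $\Gamma$.

**Corollary 3.5.** Consider a Markov chain with symmetric $P$, and let $\tilde P=(I+P)/2$. For $k\ge1$, let $\sigma_k=(\tilde P^k\mathbf 1)(\hat s)$ and $p_k=\tilde P^k(\hat s,\hat s)$. If $\varepsilon<\sigma_k$, then
$$\mathrm{Opt}(\varepsilon)\ge\frac{k\,(\sigma_k-\varepsilon)^2}{8\,p_k}.$$

*Proof.* Take a schedule of length $K$ and precision $\varepsilon$, and let $y=\mathbf 1-g$. Let $\mu$ be row $\hat s$ of $\tilde P^k$. From $Pg\le g$ we get $\mu g\le\varepsilon$, so $\mu y\ge\sigma_k-\varepsilon$. As $A=P$, Cauchy–Schwarz and Theorem 3.4 give $(\mu y)^2\le8K\cdot\mu(I-P)\mu^\top$.

The spectrum of $\tilde P$ lies in $[0,1]$, where $2x^k(1-x)\le1/k$. Hence $\mu(I-P)\mu^\top=2(\tilde P^{2k}(I-\tilde P))(\hat s,\hat s)\le p_k/k$. ∎

For the simple random walk on $\mathbb Z^d$ absorbed at distance $\ell$, take $k$ to be a small multiple of $\ell^2$. Then $p_k=O(\ell^{-d})$, and for fixed $\varepsilon<1$ we recover the order $\ell^{d+2}$ found in [6].

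## 4 Upper Bounds – Reversible Systems

We now construct schedules which nearly attain Theorem 3.4. They depend on the Green's function. Their purpose is to show that the lower bound is accurate, and we do not claim that they are cheap to compute.

### 4.1 The Schedule

Let $P$ be reversible with weights $\nu$. We give each state a *rate* and an *opening time*,
$$x_s=(\Gamma\mathbf 1)(s)\ge1,\qquad a_s=\tfrac12\ln\frac{\nu_s}{G(s,s)}.$$
State $s$ receives an independent Poisson clock of rate $x_s$ on the real line. Each ring carries an independent successor of $s$, possibly a terminal one. A *free token* moves at every ring of its current state.

For a parameter $B>0$, the *scheduled token* uses the rings of $s$ only during the window $[a_s,a_s+B]$. The rings inside all windows, listed from last to first, form a random word of expected length $B\,\Gamma(S)$. The scheduled token is the token reading this word.

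### 4.2 Proof of Correctness

**Lemma 4.1.** Let $s$ and $t$ lie in the same SCC, and let $\tau\ge0$. A free token started in $s$ at time 0 is in $t$ at some time $\ge\tau$ with probability at most $e^{a_t-a_s-\tau}$.

*Proof.* The token cannot return to an SCC it has left, and $A$ vanishes between different SCCs. So we may restrict all matrices to the SCC of $s$. With $N=\operatorname{diag}(\nu)$, we then have $P=N^{-1/2}AN^{1/2}$.

Let $X=\operatorname{diag}(x)$. Since $Ax=x-\mathbf 1$ and $2z_iz_j\le z_i^2x_j/x_i+z_j^2x_i/x_j$, every vector $z$ satisfies
$$z^\top Az\le\sum_{i,j}A(i,j)\frac{x_j}{x_i}z_i^2=\sum_i\Big(1-\frac1{x_i}\Big)z_i^2.$$
Hence $M=X^{1/2}(I-A)X^{1/2}\succeq I$. It follows that
$$H=e^{-\tau X(I-A)}\,\Gamma=X^{1/2}e^{-\tau M}M^{-1}X^{1/2}$$
is symmetric and satisfies $0\preceq H\preceq e^{-\tau}\Gamma$. As $\Gamma$ and $G$ have the same diagonal, $H(s,t)\le e^{-\tau}\sqrt{G(s,s)G(t,t)}$.

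The free token has generator $-X(I-P)$, and from a state $i$ it reaches $t$ with probability $G(i,t)/G(t,t)$. The probability in question is therefore
$$\frac{(e^{-\tau X(I-P)}G)(s,t)}{G(t,t)}=\sqrt{\frac{\nu_t}{\nu_s}}\,\frac{H(s,t)}{G(t,t)}\le e^{a_t-a_s-\tau}.\qquad∎$$

**Lemma 4.2.** Let $C\ni\hat s$ be an $\eta$-core of a reversible chain, and let $B>0$. Some word of length at most $(B+1)\Gamma(C)$ has $g(\hat s)\le\eta+(B+1)n^2e^{-B}$.

*Proof.* Replace $P$ by $P_{CC}$, so that leaving $C$ counts as absorption. For words over $C$, this lowers $g(\hat s)$ by at most $\eta$. It does not increase any entry of $\Gamma=\sum_kA^k$. We may thus assume $C=S$ and $\eta=0$.

The weights $\nu$ can be rescaled separately on each SCC. We do this in topological order, so that $a_t>a_s+B$ whenever $t$ is reachable from $s$ and lies in another SCC.

Start the scheduled token in $\hat s$ at time $-\infty$, and suppose that it is never absorbed. Its trajectory consists of finitely many stays, each move beginning a new one, and the last stay is in some state $t$. Call a stay in a state $i$ *early* if it begins no later than $a_i$. The first stay in each visited SCC is early. So the last early stay is in a state $s$ in the SCC of $t$.

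Launch a free token from $s$ at time $a_s$. Each subsequent stay of the scheduled token begins after the window of its state has opened. Hence, from time $a_s$ on, the scheduled token skips no ring before its last stay, and the two tokens move together. During the last stay, $t$ has no ring inside its window. Consequently, the free token is in $t$ at some time $\ge a_t+B$.

For fixed $s$ and $t$, this event has probability at most $e^{-B}$, by Lemma 4.1 with $\tau=\max(0,a_t+B-a_s)$. A union bound gives $\mathbb E[g(\hat s)]\le n^2e^{-B}$. Thus
$$\mathbb E\Big[\frac{|w|}{(B+1)\Gamma(S)}+\frac{g(\hat s)}{(B+1)n^2e^{-B}}\Big]\le\frac B{B+1}+\frac1{B+1}=1,$$
and for some word both fractions are at most 1. ∎

We state the result through the cheapest core, and alternatively through a convex quadratic program:
$$\Psi(\varepsilon)=\min\{\Gamma(C)\mid C\text{ is an }\varepsilon\text{-core}\},$$
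$$\Phi(\varepsilon)=\min\{(\mathbf 1-h)^\top\Gamma(\mathbf 1-h)\mid h\in[0,1]^S,\ Ph\le h,\ h(\hat s)\le\varepsilon\}.$$

**Theorem 4.3.** For every reversible Markov chain satisfying Assumption 1 and every $0<\varepsilon<\frac12$,
$$\tfrac14\Psi(2\varepsilon)\le\mathrm{Opt}(\varepsilon)\le3\,\Psi(\varepsilon/2)\ln\frac{4n^2}{\varepsilon},$$
$$\tfrac18\Phi(\varepsilon)\le\mathrm{Opt}(\varepsilon)\le12\,\Phi(\varepsilon/4)\ln\frac{4n^2}{\varepsilon}.$$
The two lower bounds hold without reversibility.

*Proof.* By Lemma A.1, if $h$ is feasible for $\Phi(\eta)$, then $\{s\mid h(s)\le\frac12\}$ is a $2\eta$-core **[Fact I]**.

The residual of a schedule with precision $\varepsilon$ is feasible for $\Phi(\varepsilon)$, by Lemma 2.2. Both lower bounds now follow from Theorem 3.4, the first with $\tau=\frac12$ and Fact I.

For the first upper bound, apply Lemma 4.2 to a cheapest $(\varepsilon/2)$-core with $B=2\ln(4n^2/\varepsilon)$. We have $(B+1)n^2e^{-B}\le2n^2e^{-B/2}=\varepsilon/2$ and $B+1\le3\ln(4n^2/\varepsilon)$. For the second, note that the indicator of the core in Fact I is at most $2(\mathbf 1-h)$. This gives $\Psi(\varepsilon/2)\le4\Phi(\varepsilon/4)$. ∎

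Neither the factor $\log n$ nor reversibility can be dropped from the upper bounds.

**Example 4.4.** Let $S=\{1,\dots,n\}$ and $\hat s=1$, and identify $s_-$ with $0$ and $s_+$ with $n+1$. Each state loops with probability $\frac12$, moves up with probability $\frac25$ and moves down with probability $\frac1{10}$. The rows of $A$ sum to at most $\frac9{10}$, so $\Psi$ and $\Phi$ are at most $\Gamma(S)\le10n$.

The sink is reached with probability at most $\frac14$. To reach the target, the token must leave each state $i$ within $r_i$ attempts. By convexity, it is therefore absorbed with probability at most
$$\tfrac14+\prod_i(1-2^{-r_i})\le\tfrac14+\exp(-n2^{-K/n}).$$
Hence $\mathrm{Opt}(\frac12)\ge n\log_2(n/2)$.

**Example 4.5.** Take a directed cycle of $n\ge3$ states, where every step is absorbed with probability $\alpha$. Then $A=0$ and $\Gamma(S)=n$. However, $K$ updates leave a gap of at least $(1-\alpha)^K$, so $\mathrm{Opt}(\varepsilon)$ is unbounded as $\alpha\to0$.

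### 4.3 The Optimal Rate for MDPs

Let $\pi$ be an optimal memoryless deterministic strategy, and let $R\subseteq S$ be the states reachable from $\hat s$ under $\pi$. Reversibility of $P_\pi$ is automatic if the MDP is, for example, a controlled birth–death process.

**Theorem 4.6.** Suppose that Assumption 1 holds and that $\pi(s)$ is the only action with $V(s,a)=V(s)$ in every $s\in R$. If $P_\pi$ is reversible on $R$, then
$$\frac{\Gamma_\pi(R)-|R|}2\le\liminf_{\varepsilon\to0}\frac{\mathrm{Opt}(\varepsilon)}{\ln(1/\varepsilon)}\le\limsup_{\varepsilon\to0}\frac{\mathrm{Opt}(\varepsilon)}{\ln(1/\varepsilon)}\le\Gamma_\pi(R).$$
The first inequality holds without reversibility.

*Proof.* Under $\pi$, no transition leads from $R$ to $S\setminus R$. So we may restrict $P_\pi$ to $R$ without changing $\Gamma_\pi(R)$. Choose $\beta\in(0,1]$ with $V(s,a)\le V(s)-\beta$ for all $s\in R$ and $a\ne\pi(s)$.

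For the lower bound, take a schedule of length $K$ and precision $\varepsilon$. Let $w$ list its updates of the pairs $(s,\pi(s))$ with $s\in R$. If $\mathsf{Lo}(s)$ is attained by an action other than $\pi(s)$, then the gap of $s$ is at least $\beta$. Otherwise, it is at least the gap of the pair $(s,\pi(s))$. Induction on the schedule thus shows that both gaps are at least $\beta g(s)$, where $g$ is the residual of the current prefix of $w$.

Let $p>0$ be the least probability of reaching a state of $R$ from $\hat s$ under $\pi$. At the end, Lemma A.1 gives $g\le\varepsilon/(\beta p)$ on all of $R$. For $\varepsilon<\beta p$, Lemma 3.3 then yields
$$\Gamma_\pi(R)\le|R|+\frac{2K}{\ln(\beta p/\varepsilon)}.$$

For the upper bound, recall that synchronous iteration converges under Assumption 1 [3, 7]. So a number of updates independent of $\varepsilon$ brings the gap of every pair below $\beta/2$. From then on, $\pi(s)$ attains both bounds in every $s\in R$, and an update of $(s,\pi(s))$ multiplies the gap vector on $R$ by $U_s$. Apply Lemma 4.2 with $C=R$, $\eta=0$ and $B=\ln(1/\varepsilon)+2\ln\ln(1/\varepsilon)$. For small $\varepsilon$, it gives precision $\varepsilon$ with $(1+o(1))\Gamma_\pi(R)\ln(1/\varepsilon)$ further updates. ∎

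Both constants are best possible. A single state which loops with probability $1-\alpha$ has $\Gamma(S)=1/\alpha$. Two states which swap with probability $1-\alpha$ have $\Gamma(S)=2/\alpha$. In both chains, the best schedule of length $K$ leaves the gap $(1-\alpha)^K$.

## 5 Sampling Heuristics – Systems with Rare Exits

Iteration is slow when the system circulates for a long time before it is absorbed. We now ask what guidance achieves in this regime.

Fix an irreducible stochastic matrix $Q$ on $S$ in detailed balance with a distribution $\nu$. Fix also exit weights $q_s\ge0$ with $\sum_s\nu_sq_s=1$, and a precision $\varepsilon\in(0,1)$. We consider the chains
$$P_\alpha(s,t)=(1-\alpha q_s)\,Q(s,t),$$
where the remaining probability is split arbitrarily between $s_+$ and $s_-$. All asymptotics refer to $\alpha\to0$. Put $T=\ln(1/\varepsilon)/\alpha$.

A path of $P_\alpha$ is a prefix of a path $X_0X_1\cdots$ of $Q$. By the ergodic theorem, for fixed $c>0$ it survives $\lceil cT\rceil$ steps with probability $\varepsilon^c+o(1)$. For a positive distribution $f$ on $S$, define
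$$J(f)=\sum_s\nu_s/f_s.$$
The next two lemmas show that update frequencies $f$ cost about $J(f)\,T$ updates, and that ordering them well saves at most half.

**Lemma 5.1.** Uniformly over all schedules of precision $\varepsilon$, we have $\sum_s\nu_s/r_s\le(2+o(1))/T$. In particular, such a schedule with relative frequencies $f+o(1)$ has length at least $(\frac12-o(1))J(f)\,T$.

*Proof.* Every state is reached with probability $1-o(1)$, so Lemma A.1 gives $g\le\varepsilon+o(1)$ on $S$. We apply Lemma 3.3 with $C=S$ and $\lambda=\frac12\ln(1/\varepsilon)-o(1)$. After inversion, it states that $I-A\succeq\operatorname{diag}(\lambda/(r_s+\lambda))$. Evaluating on the vector $(\sqrt{\nu_s})_s$ yields
$$\sum_s\frac{\lambda\nu_s}{r_s+\lambda}\le1-\sum_{s,t}\nu_sQ(s,t)\sqrt{(1-\alpha q_s)(1-\alpha q_t)}=\alpha+O(\alpha^2).$$
This forces $r_s=\Omega(1/\alpha)$ for all $s$. Hence $r_s+\lambda=(1+o(1))r_s$, and the claim follows. ∎

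**Lemma 5.2.** For every positive distribution $f$, evenly spaced updates with frequencies $f$ reach precision $\varepsilon$ with $(1+o(1))J(f)\,T$ updates.

*Proof.* Fix $c>1$ and put $k=\lceil cT\rceil$. Place the letter $s$ at the positive multiples of $1/f_s$ up to time $cJ(f)k$, breaking ties arbitrarily. This gives at most $cJ(f)k$ letters. A token reading them in order of time waits at most $1/f_s$ in state $s$.

By the ergodic theorem, $\sum_{i<k}1/f_{X_i}\le cJ(f)k$ with probability $1-o(1)$. In that event, the token is absorbed or makes $k$ moves. So $g(\hat s)\le\varepsilon^c+o(1)$, which is below $\varepsilon$ for small $\alpha$. Finally, let $c$ tend to 1. ∎

By *path sampling* we mean the heuristic which, in each episode, simulates the chain from $\hat s$ until absorption, updates the states on the path, and then tests the stopping criterion. We cover two variants. One performs an update for each visit, in any order. The other updates the set of visited states simultaneously, as in [3, Algorithm 2].

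**Theorem 5.3.** Let $J^*=(\sum_s\sqrt{\nu_s})^2$. On the chains $P_\alpha$, as $\alpha\to0$:

1. $(\frac12-o(1))J^*T\le\mathrm{Opt}(\varepsilon)\le(1+o(1))J^*T$, and frequencies proportional to $\sqrt{\nu_s}$ achieve the upper bound.
2. Synchronous iteration performs $(1+o(1))\,nT$ updates.
3. With probability $1-o(1)$, path sampling performs at least $(\frac12-o(1))\,nT$ updates.

*Proof.* Cauchy–Schwarz gives $\sum_s\nu_s/r_s\ge J^*/K$ for a schedule of length $K$. Also, $J(f)=J^*$ when $f_s$ is proportional to $\sqrt{\nu_s}$. So Item 1 follows from the two lemmas. Item 2 holds because the gap after $k$ sweeps is the probability of surviving $k$ steps.

For Item 3, first suppose that each visit causes an update, and fix $\eta>0$. For a large constant $m$ and all small $\alpha$, the first $m$ paths have total length above $nT$ with probability at least $1-\eta$. With probability $1-o(1)$, each of them has relative frequencies $\nu+o(1)$. If the algorithm stops within these episodes, Lemma 5.1 applies with $J(\nu)=n$. If it stops later, it has performed more than $nT$ updates. Since $\eta$ was arbitrary, the claim follows.

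In the simultaneous variant, an episode achieves no more than a sweep. So $(1-o(1))T$ episodes are needed. Each path visits all $n$ states with probability $1-o(1)$. By Markov's inequality, with probability $1-o(1)$ all but a vanishing fraction of these episodes cost $n$ updates. ∎

Sweeps spend too many updates on rare states, and path sampling spends too few. The two errors have the same price, since $J$ equals $n$ both at $\nu$ and at the uniform distribution.

**Example 5.4.** Consider a queue on $\{0,\dots,n-1\}$ which grows with probability $\frac15$ and shrinks with probability $\frac45$, with blocked moves turned into loops. Here $\nu_i$ is proportional to $4^{-i}$, so
$$J^*=3\,\frac{1-2^{-n}}{1+2^{-n}}<3.$$
With rare exits, path sampling needs at least $n/6-o(1)$ times the optimal number of updates, with high probability. Synchronous iteration needs at least $n/3-o(1)$ times the optimum. This saving does not come from skipping states, since $S$ is the only $\varepsilon$-core for small $\alpha$. For synchronous iteration, a loss of order $n$ is the worst possible on any MDP, because $K$ sweeps achieve at least as much as any $K$ updates.

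## 6 Conclusion and Future Work

We proved a lower bound which applies to every way of guiding interval iteration from trivial bounds, on systems without non-terminal end components. On reversible chains it is nearly attained, and the cost is governed by the cheapest core with respect to $\Gamma$. On such chains with rare exits, good update frequencies can save a factor of order $n$, while a good order saves at most a factor of two.

We do not know a comparable characterisation for non-reversible chains, or for general MDPs at fixed precision. It also remains open whether the bound of Theorem 4.3 can be attained on the fly, when the work spent on choosing updates is counted.

## A Auxiliary Statements

Throughout, $P$ is a substochastic matrix on $S$ with $P^k\to0$.

**Lemma A.1.** Let $h\ge0$ satisfy $Ph\le h$, and let $D\subseteq S$ be non-empty. Then $h(s)\ge\Pr_s[\text{reach }D]\cdot\min_{t\in D}h(t)$ for all $s\in S$.

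*Proof.* Extend $h$ by zero to the terminal states. Along the chain, it is a non-negative supermartingale. Stop it at the first visit to $D$. ∎

**Lemma A.2.**

1. The matrix $I-A$ is positive definite, and $\Gamma=\sum_{k\ge0}A^k$.
2. For the matrices $P'$ and $A'$ in the proof of Lemma 3.3, $A'$ is symmetric and non-negative, $I-A'$ is positive definite with inverse $\Gamma_{CC}$, and $A'(s,t)^2\le P'(s,t)P'(t,s)$.
3. If $P$ is reversible, then $\Gamma(s,t)=\sqrt{G(s,t)G(t,s)}$.

*Proof.* For a set $Y$ of finite paths, let $P[Y]$ and $A[Y]$ be its total weights under the two matrices, and let $Y^{\mathrm{rev}}$ consist of the reversed paths. The $A$-weight of a path is the geometric mean of its $P$-weights in the two directions. So Cauchy–Schwarz gives
$$A[Y]^2\le P[Y]\cdot P[Y^{\mathrm{rev}}].\tag{3}$$

For Item 1, apply (3) to the paths of length $k$ from $s$ to $t$. This shows $A^k\to0$, so all eigenvalues of the symmetric matrix $A$ lie in $(-1,1)$.

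For Item 2, $P'(s,t)$ and $A'(s,t)$ are the weights of the paths of positive length from $s$ to $t$ whose interior avoids $C$. This gives symmetry and non-negativity of $A'$, and (3) gives the inequality. The matrix $I-A'$ is a Schur complement of $I-A$. It is therefore positive definite with inverse $\Gamma_{CC}$.

For Item 3, both sides vanish if $s$ and $t$ lie in different SCCs. Within an SCC, detailed balance gives $\Gamma(s,t)=\sqrt{\nu_s/\nu_t}\,G(s,t)$. Multiply this by the same identity for $\Gamma(t,s)=\Gamma(s,t)$. ∎
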